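# Eliminating one processing node from a processing network can require superpolynomial size

Claude

*Autonomous unpublished manuscript*

## Abstract

The question is considered whether a processing node can be eliminated by passing to a larger network whose feasible flows are mapped affinely onto the given ones. It will be shown that for every fixed $k\ge 0$ there are networks with $k+1$ refining nodes, each having $p$ equal fractions, and $O(p^2)$ arcs, for which every such representation with $k$ processing nodes needs $2^{\Omega(p^{1/5})}$ arcs. This remains true if one allows gains, a fixed number of arbitrary side constraints, and violation of the capacities by a fixed factor. When the source is the only processing node, a pure network of polynomial size can keep the violation within a factor $p$. In the worst case this is best possible up to a factor $O(\ln^5 p)$.

## 1. Introduction.

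Refining and blending take an industrial flow model outside the theory of pure networks. A *refining node* divides its throughput over its outgoing arcs in prescribed fractions, and a *blending node* draws its throughput from its incoming arcs in prescribed fractions. Both are called *processing nodes*.

Koene [7] showed that much of the theory of Ford and Fulkerson survives when the source, with $p$ outgoing arcs, is the only processing node. Maximality of a flow is decided by augmenting paths, and a maximal flow is found from at most $\frac12p(p-1)+1$ pure problems. At the other extreme, every linear program can be written as a processing network problem [8].

This paper considers what lies in between. Does each processing node add to what a network can express, or can it be traded for a moderate number of ordinary arcs? The answer is that, in general, not even one can be traded. For every $k\ge0$ and $p\ge2$ a network with $k+1$ refining nodes of $p$ outgoing arcs is given with the following property. Suppose its flows are represented, with capacities violated by at most a factor $r$, by a network with gains that has $m$ variables, $k$ processing nodes and $q$ side constraints. Then

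$$p\le \kappa\, r\,(k+1)^4(q+1)^3\ln^5(mp), \tag{1}$$

where $\kappa$ is an absolute constant. The representation may use arbitrary real coefficients, and no hypothesis from complexity theory is needed.

Conversion to network form by row operations and scaling was studied by Bixby and Cunningham [1], and algorithms for a fixed number of side constraints by Cohen and Megiddo [3]. The closest earlier work is that of Fiorini and Pashkovich [4]. They proved exponential lower bounds for representations by *uncapacitated* pure networks, and asked for bounds with capacities and for separations between modelling tools. Their use of nonnegative arc labels and node potentials is the starting point of Lemma 1 below.

Lower bounds for arbitrary linear formulations, such as [10], cannot give (1), since the networks considered here are themselves small linear programs. For $k=0$ an argument about the feasible directions at a single flow cannot give it either, because those directions do have a small pure representation (Theorem 4).

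Chapter 2 contains the definitions. One processing node is treated in Chapter 3, and (1) is proved in Chapter 4. Chapter 5 draws a conclusion about optimality criteria, and Chapter 6 gives an example of the trade-off between size and violation.

## 2. Problem statement, definitions, assumptions.

Let $G=(N,A)$ be a directed graph with a source $s$, which has no incoming arcs, a sink $t$, and capacities $c_e\in[0,\infty]$. The set $A(s)$ of successors of $s$ has $p$ elements. These have fractions $\alpha_j>0$ with sum 1. As in [7], a flow $x$ of value $f$ is *feasible* if it is conserved outside $s$ and $t$ and

$$0\le x_e\le c_e\quad(e\in A),\qquad x_{sj}=\alpha_jf\quad (j\in A(s)). \tag{2}$$

The set of feasible flows is denoted by $F$.

A *model* of size $m$ consists of a polyhedron

$$Q=\{y\in\mathbb R^m:\ Dy=b,\ \ Cy=b',\ \ l\le y\le u\} \tag{3}$$

and an affine map $\Phi$. Bounds may be infinite. The set $\Phi(Q)$ is the *image* of the model. The rows of $C$ are called *side constraints*. A column of $D$ with more than two nonzero entries is called a *process*. No other assumptions are made on the data.

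A network with $k$ processing nodes, with or without gains, has the form (3) with at most $k$ processes. At a refining node one introduces the throughput $z$ and writes the equations $\text{inflow}=z$ and $y_e=\alpha_ez$ for the outgoing arcs. Blending nodes are treated likewise. Each arc variable then occurs once at its tail and once at its head.

For $r\ge1$, a model with image $R$ is an *$r$-model* of $F$ if

$$F\subseteq R\subseteq rF .$$

Such a model produces every feasible flow. Whatever it produces obeys conservation and the fractions exactly, and the capacities up to a factor $r$. Equivalently, the maximum of every linear objective over $R$ lies between the true maximum and $r$ times the true maximum, cf. [2]. The same definition is used for products of such sets $F$.

The lower bounds are proved for the following network $G_p$, $p\ge2$. The source feeds $p$ *row nodes* with fractions $1/p$. Every row node has an arc to each of $p$ *column nodes*, and every column node has an arc to the sink. All capacities are 1. A flow is determined by its values on the $p^2$ middle arcs, so the feasible flows form the polytope

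$$K_p=\{X\in\mathbb R^{p\times p}:\ X\ge0,\ \text{all row sums are equal, all column sums are at most }1\}.$$

The feasible flows of $k+1$ disjoint copies of $G_p$ form the product $K_p^{k+1}$.

Throughout, $\|z\|=\sum_i|z_i|$.

## 3. The source as the only processing node.

First a positive result is given.

**Theorem 1:** The set $F$ has a $p$-model consisting of the circulations of a pure network with at most $p|A|$ arcs.

**Proof:** For each $j\in A(s)$ take a copy of $G-s$ with capacities $c_e/\alpha_j$. Arrange the copies in a ring. Node $j$ of copy $j$ receives a *joining arc*, of capacity $c_{sj}/\alpha_j$, from the sink of the preceding copy.

In a circulation all joining arcs carry the same amount $f$. If $x^j$ is the flow in copy $j$, put $x_{sj}=\alpha_jf$ and $x_e=\sum_j\alpha_jx^j_e$. This flow lies in $pF$.

Conversely, a feasible flow decomposes on $G-s$ into cycles and chains from the nodes $j$ to $t$. Assign the chains from $j$ to copy $j$ and the cycles to any one copy, and divide the flow in copy $j$ by $\alpha_j$. This gives a circulation which is mapped to the given flow. $\square$

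The next theorem shows that the factor $p$ can hardly be improved. It is stated in the stronger form needed in Chapter 4.

**Theorem 2:** Let $r\ge1$ and $0<\theta\le1$. Let $R$ be the image of a model of size at most $m$, without processes and with $q$ side constraints, such that $0\in R\subseteq rK_p$. Call a permutation $\pi$ of $\{1,\dots,p\}$ *covered* if $R$ contains a matrix $X$ with row sums at most 1 and $X_{i\pi(i)}\ge\theta$ for all $i$. If more than half of the permutations are covered, then

$$p\le\kappa_0\,r\,\theta^{-3}(q+1)^3\ln^5(mp), \tag{4}$$

where $\kappa_0$ is an absolute constant.

The idea is as follows. By duality, a model limits a column sum by tolls on capacitated arcs and by potentials (Lemma 1). The equality of the row sums forces flow to visit the rows in an almost predictable order (Lemma 2). For a random permutation the tolls are then in the wrong places, and there are too few potentials to correct this (Lemma 3).

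The following parameters are used:

$$n=8mp^2,\quad L=1+\lceil\log_2n\rceil,\quad d=q+2,\quad h=5dL,$$

$$w=\frac{36hL}{\theta},\qquad \beta=\frac{\theta}{48wL},\qquad B=\frac{162hw}{\theta}. \tag{5}$$

If one of $d$, $1/\beta$, $B$ exceeds $p$, then (4) holds already. It is therefore assumed that all three are at most $p$.

### Normal form

In a directed graph with gains $g_e>0$, let

$$(Dy)_v=\sum_{e\text{ into }v}g_ey_e-\sum_{e\text{ out of }v}y_e .$$

**Lemma 1:** Without changing $R$ or $q$, the model can be brought into the following form. The variables belong to the arcs of a graph with gains, having at most $n$ nodes and at most $n$ arcs. The feasible vectors are given by $Dy=0$, $Cy=0$, $0\le y\le u$, where $u_e>0$. Arc $e$ contributes $a_ey_e$, with $a_e\ge0$, to one entry $(i_e,j_e)$ of $\Phi(y)$, and $\Phi(y)$ is the sum of these contributions.

Write $\operatorname{row}(y)$ and $\operatorname{col}(y)$ for the vectors of row and column sums of $\Phi(y)$. There are vectors $\rho(v),\gamma(v)\in\mathbb R^p$, subspaces $U\neq\{0\}$ and $U'$ of $\mathbb R^p$ of dimension at most $q+1$, and matrices $\tau\ge0$ and $\psi$, such that for every $y\ge0$, feasible or not,

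$$\operatorname{row}(y)\in\sum_v(Dy)_v\,\rho(v)+U,\qquad \psi y\in\sum_v(Dy)_v\,\gamma(v)+U', \tag{6}$$

$$\operatorname{col}(y)\le\tau y+\psi y. \tag{7}$$

Moreover, for every $j$ and every feasible $y$,

$$\sum_e\tau_{je}u_e\le r,\qquad\sum_e\max(\psi_{je},0)\,y_e\le r. \tag{8}$$

Here $\tau_{je}=0$ if $u_e=\infty$, and such arcs are omitted from all sums involving $\tau$.

**Proof:** Move the origin to a point of $Q$ with image 0, and write each variable as the difference of an increase and a decrease. The equations become homogeneous, $\Phi$ becomes linear, and the bounds take the form $0\le y\le u$.

Next the doubling transformation of [6] is applied. Replace each row $v$ of $D$ by two rows $v^+,v^-$, and each variable $y_e$ by two copies with the same bounds. A coefficient $\lambda$ of $y_e$ in row $v$ becomes a coefficient $\lambda$ of one copy in $v^+$ and a coefficient $-\lambda$ of the other copy in $v^-$. If $y_e$ has two coefficients, choose the copies so that each copy receives coefficients of opposite signs. In $C$ and $\Phi$, replace $y_e$ by the mean of its copies.

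Subtracting row $v^-$ from row $v^+$ shows that the means solve the old system. Conversely, an old solution gives a new one with equal copies. After positive scaling, each of the at most $4m$ columns is that of an arc with a gain. A column with fewer than two nonzero entries is a loop.

Delete the arcs of capacity zero. Then delete the arcs that vanish on the whole cone

$$Y=\{y\ge0:\ Dy=0,\ Cy=0\}.$$

Every vector in $Y$ has a feasible positive multiple. Hence on $Y$ the matrix $\Phi(y)$ is nonnegative and has equal row sums. By Farkas' lemma, each entry of $\Phi$ gets nonnegative coefficients after a combination of rows of $D$ and $C$ is added to it. Replace each arc by a chain of $p^2$ arcs, one for each entry. The last of these carries the gain and the column of $C$, and the others have gain 1. This gives the stated form.

The cone $Y$ contains a strictly positive vector, so it spans the kernel of $D$ and $C$. Therefore the difference of two row sums is a combination of rows of $D$ and $C$. This gives the first part of (6), with $U$ spanned by $(1,\dots,1)$ and one vector for each side constraint.

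Finally, the maximum of $\operatorname{col}_j(y)$ over the feasible set is at most $r$. An optimal dual solution consists of *tolls* $\tau_{je}\ge0$ for the capacities and a combination $\psi_j$ of rows of $D$ and $C$. This gives (7), the second part of (6) and the first part of (8). By (7), $\psi_{je}\ge-\tau_{je}$. For feasible $y$ one has $\psi y=0$, so

$$\sum_e\max(\psi_{je},0)\,y_e=\sum_e\max(-\psi_{je},0)\,y_e\le\sum_e\tau_{je}u_e\le r.\qquad\square$$

### Predicting the rows

A *state* is a pair $(v,x)$ of a node and an amount $x>0$. A *thread* is obtained by sending an amount along a directed walk, possibly empty, and multiplying it by the gain of each arc passed. A *step* $(e,x)$ of a thread is an arc of the walk together with the amount entering it. Its *weight* is $a_ex$, its *row* is $i_e$, and the tail of $e$ is denoted by $v_e$.

A thread $\Gamma$ is also regarded as a vector of arc flows. Its total weight is $|\Gamma|=\|\operatorname{row}(\Gamma)\|$. If it leads from $(v,x)$ to $(v',x')$, then by (6)

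$$\operatorname{row}(\Gamma)\in x'\rho(v')-x\rho(v)+U,\qquad \psi\Gamma\in x'\gamma(v')-x\gamma(v)+U'. \tag{9}$$

**Lemma 2:** There are sets $S(v,x)$ of at most $22h/\beta$ rows, depending measurably on $x$, with the following property. Call a thread $W$ *irregular* if it passes through a state $\sigma$ and has $\operatorname{row}_i(W)\ge2$ for some $i\notin S(\sigma)$. Then a thread $\Gamma$ contains at most $2\beta|\Gamma|+2h$ irregular subthreads no two of which share a step.

**Proof:** A potential function of the exponential weights type is used, cf. [9].

For each node $v^*$ let $U(v^*)=U+\mathbb R\rho(v^*)$. Its dimension lies between 1 and $d$. Give this space and its translates the Lebesgue measure in which its unit ball for $\|\cdot\|$ has measure 1.

For a state $\sigma=(v,x)$, let $E(\sigma,v^*)$ be the set of all $z\in-x\rho(v)+U(v^*)$ such that $\|z-\operatorname{row}(W)\|<\frac12$ for some thread $W$ from $\sigma$ to the node $v^*$. Define

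$$Z(\sigma)=\sum_{v^*}\int_{E(\sigma,v^*)}e^{-\beta\|z\|}\,dz,$$

and define $Z'(\sigma)$ in the same way with $\beta/2$ in place of $\beta$.

The empty thread shows that $Z(\sigma)\ge Z_0:=2^{-d}e^{-1/2}$. In a translate of a space of dimension $\mu$, the points of norm at most $\lambda$ have measure at most $(2\lambda)^\mu$. Each integral in $Z'(\sigma)$ is therefore at most

$$\int_0^\infty\frac\beta2\,e^{-\beta\lambda/2}(2\lambda)^\mu\,d\lambda=\mu!\,(4/\beta)^\mu\le(4d/\beta)^d .$$

Since $8d/\beta\le8p^2\le n$, it follows that

$$Z_0\le Z(\sigma)\le Z'(\sigma)\le n^{d+2}Z_0\le e^hZ_0. \tag{10}$$

Draw $(v^*,z)$, with $z\in E(\sigma,v^*)$, according to the density $e^{-\beta\|z\|}/Z(\sigma)$. Jensen's inequality gives

$$\exp\left(\tfrac\beta2\,\mathbb E\|z\|\right)\le Z'(\sigma)/Z(\sigma)\le e^h,$$

so $\mathbb E\|z\|\le2h/\beta$. Let $S^+(\sigma)$ be the set of rows $i$ with $\Pr(z_i>\frac12)\ge1/e$. Each of them contributes at least $1/(2e)$ to $\mathbb E\|z\|$. Hence $|S^+(\sigma)|\le11h/\beta$.

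After the substitution $z=\zeta-x\rho(v)$, the domain of integration is described by an open condition on $(x,\zeta)$. So $S^+$ depends measurably on $x$.

Now let $W$ be a thread from $\sigma$ to $\sigma'$. By (9) and concatenation of threads, the translation $z\mapsto z+\operatorname{row}(W)$ maps $E(\sigma',v^*)$ into $E(\sigma,v^*)$. It preserves measure and increases norms by at most $|W|$. Therefore

$$Z(\sigma')\le e^{\beta|W|}Z(\sigma). \tag{11}$$

If $\operatorname{row}_i(W)\ge1$, all translated points have $i$-th coordinate greater than $\frac12$. If in addition $i\notin S^+(\sigma)$, then (11) improves to

$$Z(\sigma')\le e^{\beta|W|-1}Z(\sigma). \tag{12}$$

Multiplying (11) and (12) along $\Gamma$ and using (10) shows that $\Gamma$ has at most $\beta|\Gamma|+h$ disjoint subthreads of the latter kind.

The same construction, applied to threads read backwards and with $-\rho$ in place of $\rho$, gives sets $S^-(\sigma)$. The same bound then holds for subthreads which *end* in $\sigma$ and have weight at least 1 in a row outside $S^-(\sigma)$.

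Put $S=S^+\cup S^-$. An irregular thread is split by $\sigma$ into two parts, and one of these has weight at least 1 in row $i$. The two bounds together prove the lemma. $\square$

### Choice of a permutation

For a thread $W$ and $\delta>0$, put

$$I(W,\delta)=\{i:\operatorname{row}_i(W)\ge\delta\},\qquad J(W,\delta)=\{j:(\psi W)_j\ge\delta/2\}.$$

For an arc $e$ of finite capacity, let $\omega_e(i)$ be the Lebesgue measure of the set of $\eta\in[-3L,3L]$ with $i\in S(v_e,2^\eta u_e)$.

**Lemma 3:** At least half of the permutations $\pi$ satisfy both

$$|\pi(I)\cap J|\le\frac{2|I||J|}p+h\quad\text{for all pairs }I=I(W,\delta),\ J=J(W,\delta), \tag{13}$$

$$\sum_eu_e\sum_i\tau_{\pi(i)e}\,\omega_e(i)\le528\,rLh/\beta. \tag{14}$$

**Proof:** If $z$ runs through a subspace of $\mathbb R^p$ of dimension $\mu$, there are at most $(p+1)^\mu$ sets $\{i:z_i\ge1\}$. Indeed, any $\mu+1$ coordinates satisfy a nontrivial relation $\sum\lambda_iz_i=0$ with $\sum\lambda_i\ge0$. This relation excludes that $z_i\ge1$ holds exactly for those of the coordinates with $\lambda_i>0$. So no $\mu+1$ indices are shattered, and Sauer's lemma [11] gives the bound.

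By (9), when the two end nodes of $W$ are fixed, $\operatorname{row}(W)$ and $\psi W$ lie in fixed subspaces of dimension at most $d+1$. The number of pairs in (13) is thus at most $n^2(p+1)^{2d+2}\le e^h/4$.

For a uniformly random $\pi$ and a fixed pair,

$$\mathbb E\,e^{|\pi(I)\cap J|}=\sum_{I'\subseteq I}(e-1)^{|I'|}\Pr(\pi(I')\subseteq J)\le\left(1+\frac{2|J|}p\right)^{|I|}\le e^{2|I||J|/p}.$$

So this pair violates (13) with probability at most $e^{-h}$. Altogether (13) fails with probability at most $\frac14$.

By Lemma 2, $\sum_i\omega_e(i)\le132Lh/\beta$ for every $e$. By (8), the left side of (14) has expectation at most $132\,rLh/\beta$. So (14) also fails with probability at most $\frac14$. $\square$

### Proof of Theorem 2

Choose a covered permutation $\pi$ which satisfies (13) and (14), and a feasible $y$ whose image covers it. The total weight of $y$ is at most $p$.

The decomposition theorem for flows with gains [5] says that $y$ is a sum of at most $n$ nonnegative *components*, each satisfying $Dy=0$. A component is either a flow around a cycle of gain 1, or is composed of flows around a cycle of gain greater than 1, along a chain, and around a cycle of gain less than 1. Thus each component is a sum of at most three threads, none of which repeats an arc. Components need not satisfy the side constraints.

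Call a step $(e,x)$ of these threads *marked* if $j_e=\pi(i_e)$. The marked steps have total weight at least $\theta p$. An upper bound for this weight will be derived.

First some steps are discarded. Components of weight less than $1/n$ have total weight at most 1, and are discarded.

Next choose a basis $z^1,z^2,\dots$ of $U$ consisting of vectors of norm 1, with maximal absolute determinant. By Cramer's rule,

$$|z_i|\le\|z\|\sum_\mu|z^\mu_i|\qquad\text{for all }z\in U.$$

At most $2Bd$ rows have $\sum_\mu|z_i^\mu|\ge1/(2B)$. The steps in these rows have total weight at most $2Bd$. They keep their places in the threads, but their marks are removed. By (6), the row vector of a component lies in $U$. So in a component of weight $H$, every row which still has marked steps has weight less than $H/(2B)$.

Now the threads are cut into windows. Fix $\xi\in[0,1)$. In a component of weight $H$, the *scale* at level $\ell=0,\dots,L-1$ is

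$$\delta=\delta_\ell=2^{-\ell-\xi}H/B .$$

Then

$$\delta_0>\frac H{2B},\qquad\delta_{L-1}\le\frac H{nB},\qquad\sum_\ell\delta_\ell\le\frac{2H}B,\qquad\frac1{4n^2B}\le\delta_\ell\le p. \tag{15}$$

Lay out the steps of each thread $\Gamma$ as consecutive left-open intervals in $(0,|\Gamma|]$, with lengths equal to their weights. At level $\ell$, a step is a *separator* if its interval contains a multiple of $w\delta$. A *window* is a maximal run of consecutive steps of $\Gamma$ which are not separators.

Every window has weight less than $w\delta$, and at a level $\ell\ge1$ it lies in a window of the preceding level. A component has at most $H/(w\delta)$ separators and at most $H/(w\delta)+3\le2H/(w\delta)$ windows.

A pair $(W,i)$ of a window and a row is *heavy* if the marked steps of row $i$ in $W$ have weight at least $\delta$. A marked step *stops* at the first level at which it is a separator or belongs to a heavy pair.

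There are no heavy pairs at level 0, and the scale is halved at each level. Consequently a step which stops as a separator has weight less than $2\delta$. For the same reason the steps which stop in one heavy pair have total weight less than $2\delta$. Each heavy pair is therefore charged $2\delta$. Five cases are considered.

**1. Steps which never stop.** Each has weight less than $\delta_{L-1}$, and a component has at most $3n$ steps. Their total weight is at most $3p/B$.

**2. Steps which stop as separators.** Their weight is at most $2H/w$ per component and level, and so at most $2Lp/w$ in total.

**3. Heavy pairs $(W,i)$ with $\pi(i)\in J(W,\delta)$.** Here $i\in I(W,\delta)$ and $|I(W,\delta)|\le w$. By (13), the window $W$ has at most $2w|J(W,\delta)|/p+h$ such pairs. The windows of one level, taken over all components, add up to at most $y$. So (8) gives

$$\sum_W\delta\,|J(W,\delta)|\le2\sum_j\sum_e\max(\psi_{je},0)\,y_e\le2pr .$$

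The charge is at most $8wr+4hp/w$ per level, and at most $8Lwr+4hLp/w$ in total.

**4. Heavy pairs $(W,i)$ for which $(2/\delta)W$ is irregular.** Apply Lemma 2 to the threads of a component multiplied by $2/\delta$. At one level there are at most $4\beta H/\delta+6h$ such windows, each with at most $w$ heavy pairs. Their charge is at most $8\beta wH+12hw\delta$. By (15), the total is at most $8\beta wLp+24hwp/B$.

**5. The remaining heavy pairs $(W,i)$.** Put $j=\pi(i)$. Then $\operatorname{col}_j(W)\ge\delta$ and $(\psi W)_j<\delta/2$. By (7), the charge $2\delta$ is at most $4(\tau W)_j$. Since $(2/\delta)W$ is not irregular, $i\in S(v_e,2x/\delta)$ for every step $(e,x)$ of $W$. The total charge is thus at most

$$4\sum_{(e,x)}x\sum_i\tau_{\pi(i)e}\cdot\bigl|\{\ell:\ i\in S(v_e,2x/\delta_\ell)\}\bigr|, \tag{16}$$

where the first sum runs over all steps of the retained components.

An arc occurs in at most $3n$ steps. By (8), the steps with $x<u_e/n^2$ contribute at most $12Lrp/n\le Lr$ to (16).

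For any other step, (15) and $x\le u_e$ give

$$n^{-3}\le\frac{2x}{\delta_\ell u_e}\le n^3 .$$

As $\xi$ runs through $[0,1)$, the numbers $\log_2\bigl(2x/(\delta_\ell u_e)\bigr)$ run through disjoint unit intervals in $[-3L,3L]$, one for each $\ell$. The average over $\xi$ of the last factor in (16) is therefore at most $\omega_e(i)$. The amounts on arc $e$ add up to at most $u_e$. By (14), the average of (16) is at most $Lr+2112\,rLh/\beta$. Choose $\xi$ such that (16) does not exceed this value.

Adding the discarded weight and the five cases gives

$$\theta p\le\left(\frac{6hL}w+8\beta wL+\frac{27hw}B\right)p+1+2Bd+9Lwr+\frac{2112\,rLh}\beta .$$

By (5), the expression in parentheses equals $\theta/2$, and the other terms are $O(rd^3L^5/\theta^2)$. Since $d\le2(q+1)$ and $L=O(\ln(mp))$, this proves (4). $\square$

## 4. Several processing nodes.

The processes of a model need not correspond to the processing nodes of the given network. Each of them may serve all $k+1$ copies of $G_p$ at once. The next proof shows that they can nevertheless all be frozen while one copy remains adjustable.

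**Theorem 3:** Consider a model of size $m$ with at most $k$ processes and $q$ side constraints. Suppose that its image lies in $rK_p^{k+1}$, where $r\ge1$. Suppose also that the image contains zero and every tuple consisting of one permutation matrix and $k$ zero matrices. Then

$$p\le\kappa\,r\,(k+1)^4(q+1)^3\ln^5(mp),$$

where $\kappa$ is an absolute constant. In particular this holds for every $r$-model of $K_p^{k+1}$ with these parameters.

**Proof:** For $y\in Q$, let $z(y)\in\mathbb R^k$ list the values of the process variables, padded with zeros if necessary. Choose $y_0\in Q$ with image zero. For $a=1,\dots,k+1$ and each permutation $\pi$, choose $y_{a,\pi}\in Q$ whose image has the permutation matrix $P_\pi$ in place $a$ and zero elsewhere. Let $y_a$ be the average of $y_{a,\pi}$ over all $\pi$.

The $k+2$ points $z(y_0),\dots,z(y_{k+1})$ are affinely dependent. As in Radon's theorem, there are disjoint nonempty index sets $I$ and $J$ and convex combinations

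$$\sum_{a\in I}\lambda_az(y_a)=\sum_{a\in J}\lambda_az(y_a)=:z^* .$$

One may assume that $0\notin I$ and, after renumbering the copies, that $1\in I$ and $\lambda_1\ge1/(k+1)$.

Fix the process variables at $z^*$, keep only the first matrix of the image, and divide it by $\lambda_1$. The result is a model without processes, with $q$ side constraints, and with an image $R\subseteq(k+1)rK_p$. The point $\sum_{a\in J}\lambda_ay_a$ shows that $0\in R$.

Consider the polytope $M$ of probability vectors $(\mu_\pi)$ which satisfy

$$\sum_\pi\mu_\pi\,z(y_{1,\pi})=z(y_1).$$

For $\mu\in M$, the point

$$\lambda_1\sum_\pi\mu_\pi y_{1,\pi}+\sum_{a\in I\setminus\{1\}}\lambda_ay_a$$

has process values $z^*$. Therefore $\sum_\pi\mu_\pi P_\pi\in R$. With $\theta=1/(3(k+1))$, every $\pi$ with $\mu_\pi\ge\theta$ is covered.

The polytope $M$ is defined by $k+1$ equations in nonnegative variables, so its vertices have at most $k+1$ positive entries. At every vertex the uncovered permutations thus have total probability less than $\frac13$. The same then holds throughout $M$, and $M$ contains the uniform distribution. So more than half of the permutations are covered. Theorem 2, with $(k+1)r$ in place of $r$, gives the result with $\kappa=27\kappa_0$. $\square$

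Three consequences follow.

1. For fixed $k$, $q$ and $r$, an $r$-model of $K_p^{k+1}$ with $k$ processes has size $2^{\Omega(p^{1/5})}$. With $k+1$ processes, size $O((k+1)p^2)$ suffices for an exact model. Thus every additional processing node strictly enlarges what networks of polynomial size can represent.

2. A model of $K_p$ of polynomial size, without processes and with a fixed number of side constraints, has $r=\Omega(p/\ln^5p)$. So Theorem 1 is best possible up to a factor $O(\ln^5p)$, even when gains are allowed.

3. The source of $G_p$ can be replaced by $p-1$ side constraints. For polynomial size and fixed $r$, at least $p^{1/3-o(1)}$ side constraints are needed, however the network and the constraints are chosen.

## 5. Optimality criterion.

The criterion of [7] applies when the source refines, and also when the sink blends. One may ask for a criterion which covers all linear objectives, and which allows both processing nodes at once.

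A *cycle criterion* at a feasible flow $x$ is a directed graph whose arcs are labelled with vectors, having the following property. For every linear objective, $x$ is a maximizer if and only if no directed cycle has a label sum of positive objective value. By Farkas' lemma this means that the label sums of the directed cycles generate the cone of feasible directions at $x$. For a pure network the residual graph is such a criterion.

**Theorem 4:**

(a) If the source is the only processing node, every feasible flow has a cycle criterion with at most $4p|A|$ arcs.

(b) If the sink of $G_p$ is also made a blending node, with fractions $1/p$, every cycle criterion at the zero flow has $2^{\Omega(p^{1/5})}$ arcs.

**Proof:** (a) Take the residual graph of $G-s$ together with the arcs leaving $s$, and make all capacities infinite. Its feasible flows form a cone, so the ring of Theorem 1 represents them exactly. They give the feasible directions at $x$ along which $f$ does not decrease. If an arc leaving $s$ is saturated, the joining arcs are deleted.

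A second ring, built from the reversed residual graph, gives the directions along which $f$ does not increase. Its joining arcs are deleted if $f=0$. Each ring has at most $2p|A|$ arcs. Since circulations decompose into directed cycles, the disjoint union of the two rings is a cycle criterion.

(b) The feasible directions at zero are the nonnegative matrices in which all row and column sums are equal. The nonnegative circulations of a cycle criterion with $m$ arcs are mapped onto this cone. Add one side constraint, with a slack variable, which bounds the first row sum by 1. The image then lies in $K_p$ and contains zero and all permutation matrices. Theorem 3, with size $m+1$, $k=0$ and $q=r=1$, gives the result. $\square$

## 6. Example.

For $G_p$ the trade-off between size and violation can be made explicit. Let $g$ divide $p$, put $r=2p/g$, and divide the rows into groups of $g$ consecutive rows.

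For each $\Delta=1,\dots,p$, build an acyclic network whose chains choose a column for the rows $1,\dots,p$ in turn. No column may be used more than $\Delta$ times within one group. A node records the number of rows treated and how often each column has been used in the current group. One unit of flow on an arc which chooses column $j$ for row $i$ contributes $2/\Delta$ to $X_{ij}$. Put these $p$ networks in parallel and close them with a return arc of capacity 1.

Every chain gives equal row sums and column sums at most $2p/g$. So the image lies in $rK_p$.

Conversely, let $X\in K_p$ have row sums $\lambda>0$, and take $\Delta=\min(\lceil1/\lambda\rceil,p)$. By the integrality of pure flows, $X/\lambda$ is a convex combination of assignments which use each column at most $\Delta$ times. Sending a total of $\lambda\Delta/2\le1$ along the corresponding chains produces $X$.

This is a pure $r$-model of $K_p$, and its number of arcs is at most

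$$1+p^3\binom{p+g}g\le1+p^3(er)^{2p/r}.$$

For these values of $r$, the least size $m$ of a pure $r$-model therefore satisfies

$$\Omega\bigl((p/r)^{1/5}\bigr)\le\ln(mp)\le O\bigl((p/r)\ln r+\ln p\bigr).$$

**Remark**

Reversing all arcs gives the same results for blending nodes. The exponent $1/5$ is not claimed to be best possible. The lower bounds concern a single network which serves all linear objectives through one affine map. They do not restrict procedures, such as that of [7], which choose a sequence of pure problems adaptively.
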